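\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\LDS}{\mathrm{LDS}}
\newcommand{\hLDS}{\widehat{\mathrm{LDS}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tie}{tie}
\DeclareMathOperator{\tr}{tr}

\title{Tuning Data Attribution with Two Retrainings:\\ Optimal Hyperparameter Selection for Stable Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

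\begin{document}
\maketitle

\begin{abstract}
Data attribution methods are sensitive to their hyperparameters, and their standard validation metric, the Linear Datamodeling Score (LDS), is computed from many retrained models. We show that two retrained models suffice when the learner is stable, meaning that resampling a small random part of the data is very unlikely to reorder many of its predictions. If $K$ is the exponent of this unlikely event, a polynomial-time procedure estimates the test-averaged Spearman LDS of $H$ candidates, to any fixed accuracy, from $O(1+\log H/K)$ retrainings. It uses exactly two when $K$ is a large enough multiple of $\log H$. The candidates are arbitrary score matrices, so the result covers every hyperparameter of every additive attribution method. Both counts are optimal for black-box selection. We then prove stability for three families of learners, provided that retraining moves most predictions by a non-negligible amount. For kernel machines and for smooth deep networks trained by gradient descent for a bounded time, $K$ can be any vanishing fraction of the effective dimension. For any nearly Bayes-optimal learner under any prior on binary labels, $K$ can be nearly linear in the sample size at most subsampling rates.
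\end{abstract}

\section{Introduction}

Data attribution methods score the contribution of each training example to a model's predictions \cite{koh,ilyas,park}. Their usual measure of quality, the Linear Datamodeling Score (LDS), correlates these scores with the outputs of models retrained on random subsets of the data. Wang et al.\ \cite{wang} found that the LDS depends strongly on hyperparameters such as the regularization term, the projection dimension and the training epoch, and that good values do not transfer between tasks. They identified the retraining needed to tune these values as a central obstacle to using attribution. They gave a retraining-free heuristic for the regularization term of influence functions, and left other hyperparameters and methods open.

The obstacle appears to be statistical. A correlation estimated from $k$ subsets has error of order $k^{-1/2}$, and existing guarantees for evaluation require more retrainings as the accuracy increases \cite{saunshi,karchmer,vary}. However, the reported LDS is an average over test examples, and one retrained model supplies an output for each of them. These outputs are dependent, because they come from the same subset. We ask how far averaging over test examples can replace averaging over retrainings.

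For stable learners it can replace all but two of them. Our contributions are as follows:
\begin{itemize}
\item We give a procedure that estimates the LDS of $H$ arbitrary attributors from $O(1+\log H/K)$ retrainings, where $K$ measures the stability of the learner. With only two retrainings, its error tends to zero as the learner becomes more stable (Theorem~\ref{thm:main}).
\item We prove matching black-box lower bounds. In particular, one retraining does not suffice, even with free access to all leave-one-out effects (Theorem~\ref{thm:lower}).
\item We establish stability for kernel machines, for deep networks trained for a bounded time, and for nearly Bayes-optimal learners of any architecture, under an observable condition on near-ties (Theorems~\ref{thm:gd} and~\ref{thm:bayes}). For a class of two-layer networks we verify this condition too. There, two retrainings evaluate $e^{o(n)}$ candidates on $n$ training examples (Corollary~\ref{cor:net}).
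\end{itemize}

\section{Background}

\subsection{Attributors and Their Evaluation}

\paragraph{Notation.} Fix $n$ training examples and $m$ test examples. A subset of the training set is a vector $w\in\{0,1\}^n$. A \emph{random subset} has independent Bernoulli$(\alpha)$ coordinates, with $\alpha\in[0.1,0.9]$. A \emph{learner} is a map $f:\{0,1\}^n\to\R^m$, where $f_j(w)$ is the output on test example $j$ after training on $w$. One evaluation of $f$ is a \emph{retraining}. Independent inclusion and a fixed training seed are the conventions of \cite{karchmer}; Remark~\ref{rem:seed} discusses fresh seeds.

For vectors indexed by test examples, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_2$ use averages over coordinates. For example, $\|u\|_1=\frac1m\sum_j|u_j|$. An unsubscripted $\|\cdot\|$ is the ordinary Euclidean or operator norm. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

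\paragraph{Attributors.} An \emph{attributor} is a matrix $\tau\in\R^{m\times n}$ with rows $\tau_j$. It predicts $f_j(w)$, up to an increasing transformation, by $\tau_j\cdot w$. Each choice of a method and its hyperparameters gives one attributor.

\begin{definition}[Population LDS]
For independent random subsets $w,w',w^\circ$, and with $\sign(0)=0$,
\begin{equation}\label{eq:lds}
\LDS(\tau):=\frac3m\sum_{j=1}^m\E\Big[\sign\big(f_j(w)-f_j(w')\big)\,\sign\big(\tau_j\cdot(w-w^\circ)\big)\Big].
\end{equation}
\end{definition}

This is the classical formula for the Spearman correlation of $f_j(w)$ and $\tau_j\cdot w$ \cite{hoeffding48}, with ties broken at random, averaged over $j$. It is the limit of the empirical score as the number of retrainings grows.

\subsection{Related Work on the Cost of Evaluation}

Saunshi et al.\ \cite{saunshi} estimate the error of the best linear datamodel to accuracy $\gamma$ with $O(\gamma^{-3})$ retrainings. Karchmer et al.\ \cite{karchmer} verify near-optimality with $O(\gamma^{-2})$ retrainings and an interactive prover. The closest work is by Vary et al.\ \cite{vary}. They apply Hoeffding's unbiased Spearman estimator to three or more subsets and observe that averaging over test examples greatly reduces its variance. On CIFAR-10 they report a relative error of $3.2\%$ from four subsets. Their error bounds concern one test example and decay with the number of retrainings. We know of no earlier guarantee for the LDS whose error vanishes at a fixed number of retrainings. Trading runs for examples is also the idea of one-run privacy auditing \cite{steinke}.

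Our stability notion combines almost-everywhere algorithmic stability \cite{kutin} with noise stability \cite{bks}. The main lemma adapts Marton's sequential coupling \cite{marton}, and one of its conclusions is a form of reverse hypercontractivity \cite{mossel}. We also borrow the head--tail decomposition of linear threshold functions \cite{servedio} and the separate treatment of leading singular directions from trace estimation \cite{hutch}. Section~\ref{sec:cases} builds on the perturbation arguments of \cite{be,hardt}, the telescoping argument behind pinning lemmas \cite{montanari}, and offset empirical processes \cite{liang}.

\section{The Retraining Cost of Hyperparameter Selection}\label{sec:main}

We first state the selection problem and our assumption on the learner. We then describe the procedure and show that its cost is optimal.

\subsection{Problem: Selection for a Stable Learner}

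We are given a finite set $\cH$ of attributors and want one whose LDS is nearly maximal. The candidates may depend in any way on the data and on previously trained models. They are fixed before the evaluation subsets are drawn.

For a pair $x=(w,w')$ of independent random subsets, define the \emph{comparison vector}
\[
S(x):=\big(\sign(f_j(w)-f_j(w'))\big)_{j\le m}.
\]
It costs two retrainings, and it is the only part of \eqref{eq:lds} that needs any. An \emph{$\varepsilon$-resampling} of $x$ redraws each of its $2n$ coordinates independently with probability $\varepsilon$.

\begin{definition}[Stability]\label{def:stable}
A learner is \emph{$(K,\eta)$-stable} if there are $\varepsilon\in(0,\eta]$ and a set $\cG$ of pairs with $\P(\cG)\ge1-\eta$ such that, for an $\varepsilon$-resampling $y$ of $x$,
\[
\P\big(x\in\cG,\ y\in\cG,\ \|S(x)-S(y)\|_1>\eta\big)\le e^{-K/\varepsilon}.
\]
\end{definition}

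The definition does not mention attributors, and it does not require $f$ to be close to additive. Individual predictions may be very fragile. The parameter $K$ acts as a count of the independent ways in which the predictions vary. For example, if each test output copies a different coordinate of $w$, the learner is $(c\eta^2m,\eta)$-stable.

\subsection{Algorithm: Scoring All Candidates from One Pair of Models}

Averaging over $w^\circ$ in \eqref{eq:lds} gives an unbiased estimate of the LDS from one pair $x$. This estimate need not concentrate. If the rows of $\tau$ share a direction, one linear statistic of $w$ shifts all the predicted ranks together. We therefore redraw the shared directions of $w$ in the attributor's prediction, while keeping the two trained models.

\paragraph{Shared directions.} Fix an accuracy $\gamma\in(0,\frac12]$ and put $q=\lceil\gamma^{-2}\rceil$. The \emph{head} of $\tau_j$ consists of its $\min(q,n)$ largest coordinates in absolute value. The \emph{tail} is $\tau_j$ with the head set to zero. Let $t_j$ be the tail scaled to unit length, or $0$ if the tail vanishes. Form a matrix $M$ by stacking, for every $j$, the row $t_j$ and the basis vectors $e_i$ for $i$ in the head, and dividing by $\sqrt{m(q+1)}$. Then $\|M\|_F\le1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros.

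Given a confidence parameter $\ell$, call an integer $R\ge0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
J\sigma_{R+1}^2\le\gamma^{12},\qquad\text{where } J:=\ell+4R\log(2/\gamma).
\end{equation}
Let $P$ be the orthogonal projection onto the top $\min(R,n)$ right singular vectors of $M$.

\paragraph{The estimate.} For $z\in\R^n$, let $[z]_j$ be $z$ with each head coordinate $z_i$ of row $j$ replaced by an independent bit, whose mean is $z_i$ clipped to $[0,1]$. Define
\begin{equation}\label{eq:est}
\Gamma_j(z):=\E\sign\big(\tau_j\cdot([z]_j-w^\circ)\big),\qquad
\hLDS(\tau;x):=3\,\Big\langle S(x),\ \E_{w''}\,\Gamma\big((I-P)w+Pw''\big)\Big\rangle,
\end{equation}
where $w^\circ$ and $w''$ are fresh random subsets on which no model is trained. Rounding has no effect on binary vectors, so $\LDS(\tau)=3\E\langle S(x),\Gamma(w)\rangle$. For $R=0$, the estimate is the unbiased one.

\begin{algorithm}[ht]
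\caption{Selecting an attributor from $p$ pairs of retrained models.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Candidates $\cH$, parameters $\gamma$ and $\ell$, a number of pairs $p$.
\Statex \textbf{Output:} An estimate $\hLDS(\tau)$ for every candidate, and a selected $\hat\tau$.
\State Draw independent pairs $x_1,\dots,x_p$ and obtain $S(x_1),\dots,S(x_p)$ by retraining;
\For{$\tau\in\cH$}
\State Compute $M$, the least admissible $R$, and $P$;
\State $\hLDS(\tau)\gets$ the median of $\hLDS(\tau;x_1),\dots,\hLDS(\tau;x_p)$;
\EndFor
\State $\hat\tau\gets\arg\max_{\tau\in\cH}\hLDS(\tau)$;
\end{algorithmic}
\end{algorithm}

Given $x$, each estimate in \eqref{eq:est} is the mean of an easily sampled variable in $[-3,3]$. With probability $1-\delta$, taking $O(\gamma^{-2}\log(2p|\cH|/\delta))$ samples per estimate evaluates all of them within $\gamma$. Apart from retraining, Algorithm~\ref{alg} thus takes polynomial time per candidate. We analyze it with exact expectations.

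\subsection{Analysis: Matching Upper and Lower Bounds}

\begin{theorem}[Two Retrainings Suffice]\label{thm:main}
For each $\gamma\in(0,\frac12]$ there is a constant $C_\gamma$ with the following property. Let the learner be $(K,\eta)$-stable with $K\ge C_\gamma$ and $\eta\le\gamma^6$. Let $\cH$ be any finite set of attributors, and let $\delta\in(0,1)$. With
\[
p=\big\lceil C_\gamma\log(|\cH|/\delta)/K\big\rceil
\]
and a value of $\ell$ depending only on $K$ and $\gamma$, Algorithm~\ref{alg} satisfies
\[
\max_{\tau\in\cH}\big|\hLDS(\tau)-\LDS(\tau)\big|\le C\gamma
\quad\text{and}\quad
\LDS(\hat\tau)\ge\max_{\tau\in\cH}\LDS(\tau)-2C\gamma
\]
with probability at least $1-\delta-4\eta$. If $K\ge C_\gamma\log(|\cH|/\delta)$, it uses exactly two retrainings.
\end{theorem}

Nothing here depends on $n$, on $m$ or on the number of model parameters. Along any sequence of problems with $\eta\to0$ and $K/\log(2|\cH|)\to\infty$, we may let $\gamma$ and $\delta$ decrease slowly. Two retrainings then estimate every score with vanishing error. The theorem follows from a bound for one candidate, whose spectral condition can be checked before any retraining.

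\begin{proposition}\label{prop:one}
Let $\gamma\in(0,\frac12]$ and $\ell\ge\log(2/\gamma)$, and let $R$ be admissible for $\tau$, with $J$ as in \eqref{eq:adm}. If the learner is $(K,\eta)$-stable with $K\ge270J$ and $\eta\le\gamma^6$, then
\[
\P\big(x\in\cG,\ |\hLDS(\tau;x)-\LDS(\tau)|>C\gamma\big)\le2e^{-\ell}.
\]
\end{proposition}

\paragraph{Intuition behind Proposition~\ref{prop:one}.} Hold the shared directions fixed, and suppose that the estimate is unusually high on a set of probability $e^{-J}$. We couple this set to the set where the estimate is at most its median. The coupling is close in relative entropy to an ordinary resampling, so stability keeps $S$ nearly unchanged. Its drift is small, so the remaining directions of $M$ are nearly unchanged too. The two estimates must then be close, which is a contradiction. Complete proofs are in Appendix~\ref{app:main}.

\medskip
For the lower bounds, a \emph{black-box selector} knows $\cH$, chooses subsets adaptively, sees their test outputs, and returns a candidate $\hat\tau$. It may be randomized. Its \emph{regret} is $\max_{\tau\in\cH}\LDS(\tau)-\LDS(\hat\tau)$.

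\begin{theorem}[Optimality]\label{thm:lower}
Let $\alpha=\frac12$, $K\ge1$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[(a)] There are two candidates and a class of $(K,\eta)$-stable learners such that every black-box selector using one retraining has regret at least $\frac16$, with probability at least $\frac12$, on some learner in the class. This holds even if subsets of size above $3n/4$ can be queried for free.
\item[(b)] For every $H\ge2$, there are at most $H$ candidates and a class of $(K,\eta)$-stable learners on which regret below $\frac38$ with probability at least $\frac12$ requires at least $c\eta^2\log H/K-3$ retrainings.
\end{enumerate}
\end{theorem}

For fixed small $\gamma$, with $\eta=\gamma^6$, $K\ge C_\gamma$ and success probability $\frac23$, the worst-case number of retrainings is therefore $\Theta(1+\log|\cH|/K)$.

\begin{remark}[Fresh Seeds]\label{rem:seed}
The proof of Theorem~\ref{thm:main} applies to any map $S$ into $[-1,1]^m$ that satisfies Definition~\ref{def:stable}. If each run draws its own seed, it is enough that $\E[S\mid x]$ be stable, and the target is the LDS of single runs. Since \eqref{eq:est} is linear in $S$, the seeds add to each estimate a centered error of conditional variance at most $9\|\mathrm{Cov}(S\mid x)\|/m$.
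\end{remark}

\section{Case Studies on Stable Learners}\label{sec:cases}

We now verify Definition~\ref{def:stable} for three families of learners, taking $m=n\ge2$. A comparison is easy to reverse when the two outputs nearly coincide, so the bounds involve
\[
\tie(t):=\frac1m\sum_{j=1}^m\P\big(|f_j(w)-f_j(w')|\le t\big).
\]
The two retrainings of Algorithm~\ref{alg} give an unbiased estimate of this function.

\subsection{Deep Networks and Kernel Machines}

\paragraph{Deep networks.} Let $U$ be the first-layer weights, and let $\vartheta$ collect all other parameters. The loss on a training input $x_i\in\R^d$ is $L_i(Ux_i,\vartheta)$, and the output on a test input $x_j'$ is $g_j(Ux'_j,\vartheta)$. The data are arbitrary. Write $X$ and $X'$ for the two input matrices, and let $\kappa\ge\max(\|X\|^2,\|X'\|^2)$. From a fixed initialization, run finitely many steps of gradient descent with step sizes $s_t>0$:
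\[
U\gets U-\frac{s_t}{\kappa}\sum_iw_i\nabla_1L_i\;x_i^\top,\qquad
\vartheta\gets\vartheta-\frac{s_t}{n}\sum_iw_i\nabla_2L_i.
\]
Assume that $g_j$, $L_i$ and $\nabla L_i$ are $G$-Lipschitz when $\vartheta$ is restricted to a convex set containing its iterates for all $w\in[0,1]^n$. Put
\[
r:=1+\|X\|_F^2/\kappa,\qquad\Lambda:=Ge^{G\sum_ts_t}.
\]
For example, fix the hidden widths, the number of classes, the initial $\vartheta$ and the step sizes of a tanh network with cross-entropy loss. Then $G$ does not depend on $n$, $d$ or the data. Indeed, on bounded sets of $\vartheta$ the first two derivatives are bounded uniformly in $Ux$, and the iterates of $\vartheta$ are bounded by induction.

\paragraph{Kernel machines.} Split any $2n$ examples, with features of norm at most one, uniformly at random into training and test sets. This covers i.i.d.\ data from any distribution. Write $\phi_i$ and $\phi'_j$ for the training and test features. Let $\theta(w)$ minimize $\sum_iw_iL_i(\phi_i\cdot\theta)+\frac\rho2\|\theta\|^2$ over a closed convex set, and let $f_j(w)=\phi_j'\cdot\theta(w)$. Assume that each $L_i$ is differentiable, $G$-Lipschitz and $\mu$-strongly convex on the feasible predictions. The logistic loss with predictions constrained to a bounded interval is an example. Assume also that $n\ge C$ and $\rho_0:=\rho/\mu\ge C\log n$. With $\Sigma=\sum_i\phi_i\phi_i^\top$, put
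\[
r:=\tr\big[\Sigma(\Sigma+\rho_0I)^{-1}\big],\qquad\Lambda:=80G/\mu.
\]

\begin{theorem}[Stability up to the Effective Dimension]\label{thm:gd}
In either setting, for all $1\le K\le r$ and $u>0$, the learner is $(K,\eta)$-stable with
\[
\eta=2\sqrt{\tie\big(u\sqrt{r/n}\big)}+C\Big(1+\frac{\Lambda^2}{u^2}\Big)\sqrt{\frac Kr}+\frac2n.
\]
For kernel machines, this holds with probability at least $1-1/n$ over the split.
\end{theorem}

The scale $\sqrt{r/n}$ is the usual sampling error of a model with $r$ degrees of freedom. Suppose that $\Lambda$ is bounded and that retraining moves most predictions on this scale, in the sense that $\lim_{u\to0}\limsup_n\tie(u\sqrt{r/n})=0$. Then two retrainings suffice as soon as $r/\log(2|\cH|)\to\infty$, however slowly $r$ grows with $n$. The next result needs no assumption on ties.

\begin{corollary}[Two-Layer Networks]\label{cor:net}
Let all inputs be independent $N(0,I_d/d)$ vectors with $d=4n$. Let the training labels in $\{\pm1\}$ be arbitrary but independent of the test inputs. Consider the network $x\mapsto\frac1N\sum_{k\le N}a_k\psi(U_k\cdot x)$ of even width $N\le2n$, where $\psi$ is fixed, $0<c_0\le\psi'\le1$ and $|\psi''|\le1$. Initialize the rows $U_k$ in identical pairs, independently from $N(0,I_d)$, with opposite frozen signs $a_k=\pm1$ in each pair. Train $U$ on the logistic loss with fixed step sizes and a fixed number of steps, using $\kappa=4$ and the averaged inner product on $\R^N$.

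For any candidates with $\log|\cH|=o(n)$, two retrainings estimate every LDS within $o(1)$, with probability $1-o(1)$.
\end{corollary}

\subsection{Nearly Optimal Learners}

The last family needs neither smoothness nor convexity. Let $2n$ examples have labels $Y\in\{0,1\}^{2n}$ with an arbitrary joint law. Split them uniformly at random into training and test sets, independently of $Y$. For a set $A$ of examples, the Bayes prediction is $p_j(A):=\E[Y_j\mid Y_A]$. This includes the posterior predictive of a well-specified Bayesian neural network of any architecture, after conditioning on the inputs.

Let $e(\alpha):=\E\|Y-p(A)\|_2^2$ be the Bayes test risk when $A$ is a random training subset of rate $\alpha$. For a learner that predicts probabilities $f_j\in[0,1]$ from the retained labels, $\Delta:=\E\|f(A)-p(A)\|_2^2$ is its excess risk. Reporting the log-odds of the correct class instead changes each $S_j$ by a fixed sign, which does not affect stability.

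\begin{theorem}[Near-Optimality Implies Stability]\label{thm:bayes}
Let $1\le K\le n$, $0<\nu\le1-\alpha$, $t>0$ and $\zeta\in(0,1)$, and put
\[
b:=\Delta+e(\alpha)-e(\alpha+\nu)+\frac{\log n}{\nu}\sqrt{\frac Kn}.
\]
With probability at least $1-\zeta$ over the labels and the split, the learner is $(K,\eta)$-stable with
\[
\eta=2\sqrt{\tie(t)}+2\zeta+\sqrt{K/n}+\frac{Cb}{\zeta^2t^2}.
\]
If $\nu=(K\log^2n/n)^{1/4}\le0.1$, then $b\le\Delta+2\sqrt\nu$ for all $\alpha\in[0.1,0.9]$ outside a set of measure at most $\sqrt\nu$.
\end{theorem}

\paragraph{Intuition behind Theorem~\ref{thm:bayes}.} If two nearby subsets give very different predictions, their average predicts noticeably better than at least one of them. There are few nearby subsets, so a little extra data is enough to find the improvement. A Bayes predictor can be improved in this way only where its learning curve drops steeply. The curve is bounded and monotone, so this happens at few rates $\alpha$. At the other rates any $K=o(n/\log^2n)$ is allowed, provided that $\Delta\to0$ and that retraining moves most predictions by a constant amount. The proofs for this section are in Appendix~\ref{app:cases}.

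\section{Discussion and Conclusion}

For a stable learner, tuning data attribution costs two retrainings, shared among all methods and hyperparameter values. The number of candidates can be nearly exponential in the effective dimension. This allows joint searches over interacting choices, such as the regularization term and projection dimension studied in \cite{wang}, or a separate regularization term for each layer. Methods that already train an ensemble on independent random subsets can hold out two members for validation.

\paragraph{Limitations.} We report no experiments, and our constants are too large for numerical confidence intervals. The worst-case $C_\gamma$ is exponential in a power of $1/\gamma$, although Proposition~\ref{prop:one} avoids this loss whenever a small $R$ is admissible. We use independent inclusion, whereas \cite{park,wang} use subsets of a fixed size, and we do not treat the seed-averaged target of \cite{park}. The guarantees concern the test average and not the score of a single test example. We have not proved stability for long non-convex training that is far from Bayes-optimal. Finally, the lower bounds leave room for methods that inspect the internals of a particular model.

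\begin{thebibliography}{99}
\bibitem{bks} I.~Benjamini, G.~Kalai, and O.~Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ.\ Math.\ IH\'ES}, 90, 1999.
\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{hardt} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{hoeffding48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann.\ Math.\ Statist.}, 19, 1948.
\bibitem{hoeffding63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
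\bibitem{ilyas} A.~Ilyas, S.~M. Park, L.~Engstrom, G.~Leclerc, and A.~Madry. Datamodels: Understanding predictions with data and data with predictions. In \emph{ICML}, 2022.
\bibitem{karchmer} A.~Karchmer, M.~Pawelczyk, and S.~Neel. Efficiently verifiable proofs of data attribution. arXiv:2508.10866, 2025.
\bibitem{koh} P.~W. Koh and P.~Liang. Understanding black-box predictions via influence functions. In \emph{ICML}, 2017.
\bibitem{liang} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem{marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans.\ Inform.\ Theory}, 32, 1986.
\bibitem{hutch} R.~Meyer, C.~Musco, C.~Musco, and D.~Woodruff. Hutch++: Optimal stochastic trace estimation. In \emph{SOSA}, 2021.
\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans.\ Telecommunications}, 19, 2008.
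\bibitem{mossel} E.~Mossel, R.~O'Donnell, O.~Regev, J.~Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J.\ Math.}, 154, 2006.
\bibitem{park} S.~M. Park, K.~Georgiev, A.~Ilyas, G.~Leclerc, and A.~Madry. TRAK: Attributing model behavior at scale. In \emph{ICML}, 2023.
\bibitem{petrov} V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
\bibitem{saunshi} N.~Saunshi, A.~Gupta, M.~Braverman, and S.~Arora. Understanding influence functions and datamodels via harmonic analysis. In \emph{ICLR}, 2023.
\bibitem{servedio} R.~Servedio. Every linear threshold function has a low-weight approximator. \emph{Computational Complexity}, 16, 2007.
\bibitem{steinke} T.~Steinke, M.~Nasr, and M.~Jagielski. Privacy auditing with one (1) training run. In \emph{NeurIPS}, 2023.
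\bibitem{tropp} J.~Tropp. Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv.\ Adaptive Data Analysis}, 3, 2011.
\bibitem{vary} S.~Vary, A.~Mousavi-Hosseini, and R.~Grosse. Efficient and accurate causal validation of training data attribution. arXiv:2611.19451, 2026.
\bibitem{wang} W.~Wang, J.~Deng, Y.~Hu, S.~Zhang, X.~Jiang, R.~Zhang, H.~Zhao, and J.~W. Ma. Taming hyperparameter sensitivity in data attribution: Practical selection without costly retraining. In \emph{NeurIPS}, 2025. arXiv:2505.24261.
\end{thebibliography}

\appendix

\section{Omitted Details of the Analysis in Section~\ref{sec:main}}\label{app:main}

\subsection{A Coupling Lemma}

Let $\P$ be the Bernoulli$(\alpha)$ product law on a cube. Let $\mathcal N_\varepsilon$ be the joint law of a random point and its $\varepsilon$-resampling.

\begin{lemma}\label{lem:couple}
Let $0<\varepsilon\le\frac12$ and $J\ge1$. Suppose that $\P(E),\P(F)\ge e^{-J}$, that $\mathcal N_\varepsilon(B)\le e^{-270J/\varepsilon}$, and that $A$ is a matrix with $\|A\|_F\le1$. Then there are $x\in E$ and $y\in F$ with $(x,y)\notin B$ and
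\[
\|A(x-y)\|^2\le8J\|A\|^2+4\sqrt{2J}\,\|A\|+4\varepsilon.
\]
\end{lemma}

\begin{proof}
We build $X\sim\P(\cdot\mid E)$ and $Y\sim\P(\cdot\mid F)$ one coordinate at a time. Let $p_i$ be the conditional probability that $X_i=1$ given $X_{<i}$, and define $q_i$ likewise for $Y$. Given the joint past, draw $(X_i,Y_i)$ with these means. Use the monotone coupling with probability $1-\varepsilon$ and the independent coupling otherwise. The resulting law $\pi$ has the required marginals. Each marginal has relative entropy at most $J$ with respect to $\P$, so the chain rule and Pinsker's inequality give
\begin{equation}\label{eq:pinsker}
\E\sum_i(p_i-\alpha)^2\le J/2,\qquad\E\sum_i(q_i-\alpha)^2\le J/2.
\end{equation}

When $p_i=q_i=\alpha$, the law of $(X_i,Y_i)$ is that of one coordinate of $\mathcal N_\varepsilon$. Its four probabilities are then at least $\varepsilon\alpha(1-\alpha)\ge0.09\varepsilon$. In general, each probability differs from this reference value by at most $|p_i-\alpha|+|q_i-\alpha|$. Bounding each conditional relative entropy by the $\chi^2$ divergence gives
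\[
\mathrm{KL}(\pi\,\|\,\mathcal N_\varepsilon)\le\frac{8}{0.09\,\varepsilon}\,\E\sum_i\big[(p_i-\alpha)^2+(q_i-\alpha)^2\big]\le\frac{89J}\varepsilon.
\]
By data processing, $\pi(B)\log(1/\mathcal N_\varepsilon(B))\le\mathrm{KL}(\pi\,\|\,\mathcal N_\varepsilon)+\log2$. Hence $\pi(B)\le\frac13$.

Next write $X_i-Y_i=(p_i-q_i)+\xi_i$. The $\xi_i$ are martingale differences, and $\E\xi_i^2\le\pi(X_i\ne Y_i)\le\E|p_i-q_i|+\varepsilon$. By \eqref{eq:pinsker}, $\E\|p-q\|^2\le2J$. Also $\sum_i\|Ae_i\|^4\le\|A\|^2\|A\|_F^2\le\|A\|^2$. Orthogonality of the $\xi_i$ and Cauchy--Schwarz give
\[
\E\|A(X-Y)\|^2\le2\|A\|^2\,\E\|p-q\|^2+2\sum_i\|Ae_i\|^2\,\E\xi_i^2\le4J\|A\|^2+2\sqrt{2J}\,\|A\|+2\varepsilon.
\]
By Markov's inequality, twice this bound is exceeded with probability at most $\frac12$. Since $\frac13+\frac12<1$, some pair in the support of $\pi$ has both properties.
\end{proof}

\subsection{Regularity of the Predicted Ranks}

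We use the Kolmogorov--Rogozin inequality \cite[Chapter 2]{petrov}. Write $Q(Z;\lambda)=\sup_a\P(a\le Z\le a+\lambda)$. For independent $Z_i$ and $0<\lambda_i\le\lambda$, it states that
\[
Q\Big(\sum_iZ_i;\lambda\Big)\le C\lambda\Big(\sum_i\lambda_i^2\big(1-Q(Z_i;\lambda_i)\big)\Big)^{-1/2}.
\]

\begin{lemma}\label{lem:rank}
There is an absolute constant $C_0$ such that, for every attributor and all $z,z'\in\R^n$,
\[
\|\Gamma(z)-\Gamma(z')\|_1\le C_0\gamma+C_0\gamma^{-2}\|M(z-z')\|.
\]
\end{lemma}

\begin{proof}
Fix $j$, and suppose first that the tail of $\tau_j$ has length $b>0$. Put $\lambda=\gamma b$. We claim that $\sum_i\min(\tau_{ji}^2,\lambda^2)\ge b^2$. If every tail entry is at most $\lambda$ in absolute value, the tail contributes $b^2$. Otherwise all $q$ head entries exceed $\lambda$ in absolute value, and they contribute $q\lambda^2\ge b^2$.

Apply the inequality to the nonzero terms $Z_i=\tau_{ji}w^\circ_i$, with $\lambda_i=\min(|\tau_{ji}|/2,\lambda)$. Here $Q(Z_i;\lambda_i)\le0.9$, so $Q(\tau_j\cdot w^\circ;\gamma b)\le C\gamma$. Consequently, $a\mapsto\E\sign(a-\tau_j\cdot w^\circ)$ varies by at most $C(\gamma+s/b)$ on an interval of length $s$.

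Couple the roundings in $[z]_j$ and $[z']_j$ so that they differ with probability at most $\sum_{i\in\mathrm{head}}|z_i-z'_i|$. When they agree, $\tau_j\cdot([z]_j-[z']_j)=b\,t_j\cdot(z-z')$. Thus
\[
|\Gamma_j(z)-\Gamma_j(z')|\le C\gamma+C|t_j\cdot(z-z')|+2\sum_{i\in\mathrm{head}}|z_i-z_i'|,
\]
and this also holds if $b=0$. Average over $j$ and apply Cauchy--Schwarz over the at most $m(q+1)$ rows of $M$. The result is at most $C\gamma+C(q+1)\|M(z-z')\|$, and $q+1\le2\gamma^{-2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}

For $v$ in the range of $P$, define $Z_v(x):=\langle S(x),\Gamma((I-P)w+v)\rangle\in[-1,1]$. Then
\begin{equation}\label{eq:two}
\LDS(\tau)=3\,\E_xZ_{Pw}(x),\qquad\hLDS(\tau;x)=3\,\E_{w''}Z_{Pw''}(x).
\end{equation}

\paragraph{Concentration for fixed $v$.} Let $a_v$ be a median of $Z_v$, and put $C_1=1+5C_0$. The set $F=\cG\cap\{Z_v\le a_v\}$ has probability at least $\frac12-\eta\ge\frac14\ge e^{-J}$. Suppose that $E=\cG\cap\{Z_v>a_v+C_1\gamma\}$ also has probability at least $e^{-J}$. Apply Lemma~\ref{lem:couple} on $\{0,1\}^{2n}$ with
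\[
B=\{(x,y)\in\cG^2:\|S(x)-S(y)\|_1>\eta\},\qquad A(w,w')=M(I-P)w.
\]
Stability gives the condition on $B$. Since $\|A\|=\sigma_{R+1}$ and $\varepsilon\le\gamma^6$, we obtain $x\in E$ and $y\in F$ with
\[
\|S(x)-S(y)\|_1\le\eta,\qquad\|A(x-y)\|^2\le8\gamma^{12}+4\sqrt2\,\gamma^6+4\gamma^6\le16\gamma^6.
\]
Lemma~\ref{lem:rank} then gives $Z_v(x)-Z_v(y)\le\eta+5C_0\gamma\le C_1\gamma$, a contradiction. The lower tail is symmetric, so
\begin{equation}\label{eq:fixed}
\P\big(\cG\cap\{|Z_v-a_v|>C_1\gamma\}\big)\le2e^{-J}.
\end{equation}

\paragraph{Uniformity in $v$.} Let $V$ be the set of $v$ in the range of $P$ with $\|M(v-\alpha P\mathbf 1)\|\le\gamma^{-1/2}$. Since $\E\|MP(w-\alpha\mathbf 1)\|^2\le\|M\|_F^2\le1$, we have $\P(Pw\notin V)\le\gamma$. In the seminorm $\|M\cdot\|$, the set $V$ has a $\gamma^3$-net of size at most $(1+2\gamma^{-7/2})^R\le(2/\gamma)^{4R}$. Let $\cG'$ be the set of $x\in\cG$ with $|Z_v(x)-a_v|\le C_1\gamma$ at every net point. By \eqref{eq:fixed} and the definition of $J$,
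\[
\P(\cG\setminus\cG')\le2e^{-\ell}\le\gamma.
\]
For $v\in V$, let $\hat a(v)$ be the median at a nearest net point, and set $\hat a=0$ outside $V$. By Lemma~\ref{lem:rank},
\[
|Z_v(x)-\hat a(v)|\le(C_1+2C_0)\gamma\qquad\text{for all }x\in\cG'\text{ and }v\in V.
\]

\paragraph{Conclusion.} Insert this bound into both expectations in \eqref{eq:two}. The exceptional events have total probability at most $\eta+2\gamma$, and the integrands are bounded. Hence $\LDS(\tau)$ is within $C\gamma$ of $3\E\hat a(Pw)$. For $x\in\cG'$, $\hLDS(\tau;x)$ is within $C\gamma$ of $3\E\hat a(Pw'')$. These two numbers are equal. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Put $N_\gamma=\lceil(2/\gamma)^{5\gamma^{-12}}\rceil$, $D_\gamma=2700N_\gamma\log(2/\gamma)$, $C_\gamma=8D_\gamma\log(2/\gamma)$ and $\ell=K/D_\gamma$. Then $\ell\ge8\log(2/\gamma)\ge11$.

We first bound the least admissible $R$. Let $R_0=\lceil\ell\rceil$. For $R\ge R_0$ we have $J\le5R\log(2/\gamma)$. If no $R\in[R_0,N_\gamma R_0)$ were admissible, then
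\[
1\ge\sum_R\sigma_{R+1}^2>\frac{\gamma^{12}}{5\log(2/\gamma)}\sum_{R=R_0}^{N_\gamma R_0-1}\frac1R\ge\frac{\gamma^{12}\log N_\gamma}{5\log(2/\gamma)}\ge1,
\]
which is impossible. The least admissible $R$ therefore has $J\le10N_\gamma\ell\log(2/\gamma)=K/270$. Proposition~\ref{prop:one} thus applies to every candidate, with the same set $\cG$.

Call an estimate inaccurate if its error exceeds $C\gamma$. If a median is inaccurate, then so are at least $p/2$ of its $p$ estimates. One possibility is that at least $p/4$ pairs lie outside $\cG$. This event does not depend on the candidate, and it has probability at most $4\eta$ by Markov's inequality. Otherwise at least $p/4$ pairs lie in $\cG$ and give inaccurate estimates. For one candidate, this has probability at most
\[
2^p(2e^{-\ell})^{p/4}\le e^{-p\ell/8}\le\delta/|\cH|.
\]
A union bound proves the estimation claim, and the selection claim follows from it. \qed

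\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that, on $\cG$, each $S_j$ depends on at most four coordinates of $x$, and that these sets of coordinates are disjoint. Take $\varepsilon=\eta/16$. The number of sets touched by the resampling is dominated by a Binomial$(m,\eta/4)$ variable. By the Chernoff bound, it exceeds $\eta m/2$ with probability at most $e^{-\eta m/12}$. If $\P(\cG)\ge1-\eta$, the learner is therefore $(\eta^2m/192,\eta)$-stable. Both constructions have this form, with $m\ge192K/\eta^2$.

If $f_j$ is an increasing function of $w_i$ alone, the $j$th Spearman correlation in \eqref{eq:lds} is $\frac34$ for $\tau_j=e_i$. It is $0$ for any other basis vector.

\paragraph{Part (a).} Let $m$ be large and even, let $n=2m$, and write $\chi_i=2w_i-1$. Divide the test examples into halves $T_1$ and $T_2$. Candidate $h\in\{1,2\}$ has $\tau_j=e_j$ for $j\in T_h$ and $\tau_j=0$ otherwise. For $b\in\{1,2\}$ and $\xi\in\{\pm1\}^m$, define a learner by $f(w)=0$ if $w$ has size above $3n/4$, and otherwise by
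\[
f_j(w)=\begin{cases}\chi_j+3\xi_j,&j\in T_b,\\ \chi_j+3\xi_j\chi_{m+j},&j\notin T_b.\end{cases}
\]
Let $\cG$ be the event that both subsets have size at most $3n/4$. Its probability tends to one.

For $j\notin T_b$, the two runs disagree on $\chi_{m+j}$ half of the time, and that coordinate then decides the comparison. This lowers the correlation with $e_j$ from $\frac34$ to $\frac38$. Candidate $b$ therefore has LDS $\frac38+o(1)$, and the other has LDS $\frac3{16}+o(1)$. The gap exceeds $\frac16$ for large $m$.

Now draw $b$ and $\xi$ uniformly. The free queries return zero. Any other single query returns independent values $\chi_j\pm3$ with uniform signs, whatever $b$ is. The selection is thus independent of $b$, and it is wrong with probability $\frac12$. Some fixed $(b,\xi)$ makes it wrong at least this often.

\paragraph{Part (b).} Let $m=\lceil192K/\eta^2\rceil$, $a=\lfloor H^{1/m}\rfloor$ and $n=ma$. Index the training examples by $[m]\times[a]$. For $h\in[a]^m$, learner $h$ has $f_j(w)=w_{(j,h_j)}$, and candidate $h$ has $\tau_j=e_{(j,h_j)}$. Regret below $\frac38$ requires the selected word to agree with the learner's word in more than half of its positions.

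A given word does so for at most $2^ma^{m/2}$ learners. A deterministic selector with $k$ retrainings sees $km$ bits, so it has at most $2^{km}$ possible outputs. Against a uniformly random learner, its success probability is at most $(2^{k+1}/\sqrt a)^m$. Averaging gives the same bound for randomized selectors. Success with probability $\frac12$ therefore forces
\[
k\ge\tfrac12\log_2a-2\ge\frac{\log_2H}{2m}-3.
\]
Since $m\le193K/\eta^2$, the claim follows. \qed

\section{Omitted Details of the Analysis in Section~\ref{sec:cases}}\label{app:cases}

\subsection{From Outputs to Comparisons}

Below, $\tilde w$ is an $\varepsilon$-resampling of a random subset $w$, and $\mathcal I$ is the set of redrawn coordinates. For any $h_i\in[0,1]$ we have $\E\exp(\sum_{i\in\mathcal I}h_i)\le\exp(2\varepsilon\sum_ih_i)$, so
\begin{equation}\label{eq:chernoff}
\P\Big(\sum_{i\in\mathcal I}h_i>2\varepsilon\sum_ih_i+s\Big)\le e^{-s}.
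\end{equation}

\begin{lemma}\label{lem:ms}
Suppose that $\P(\cG_0)\ge1-\zeta$ and
\begin{equation}\label{eq:ms}
\P\big(w,\tilde w\in\cG_0,\ \|f(w)-f(\tilde w)\|_2^2>\beta\big)\le\tfrac12e^{-K/\varepsilon}.
\end{equation}
For every $t>0$, the learner is then $(K,\eta)$-stable with $\eta=\varepsilon+2\zeta+2\sqrt{\tie(t)}+8\beta/t^2$.
\end{lemma}

\begin{proof}
Write $D(x)=f(w)-f(w')$. Let $\cG$ consist of the pairs in $\cG_0^2$ for which at most a fraction $\sqrt{\tie(t)}$ of the coordinates have $|D_j(x)|\le t$. By Markov's inequality, $\P(\cG)\ge1-2\zeta-\sqrt{\tie(t)}$.

Outside an event of probability $e^{-K/\varepsilon}$, the condition $x,y\in\cG$ implies $\|D(x)-D(y)\|_2^2\le4\beta$. The sign of $D_j$ can change only if $|D_j(x)|\le t$ or $|D_j(x)-D_j(y)|>t$. Hence $\|S(x)-S(y)\|_1\le2(\sqrt{\tie(t)}+4\beta/t^2)$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $f$ be defined on $[0,1]^n$, and let $h_i\in[0,1]$ satisfy $\sum_ih_i\le r$. Suppose that for each $\bar w\in[0,1]^n$ there are convex weights $c_t$ and linear maps $B_t$, with $\|B_t\|\le1$ and $\|B_te_i\|^2\le h_i$, such that
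\[
\|f(w)-f(\bar w)\|_2\le\frac\Lambda{\sqrt n}\sum_tc_t\|B_t(w-\bar w)\|\qquad\text{for all }w\in\cG_0.
\]
For $1\le K\le r$, \eqref{eq:ms} then holds with $\varepsilon=\sqrt{K/r}$ and $\beta=100\Lambda^2\sqrt{Kr}/n$.
\end{lemma}

\begin{proof}
Note that $\varepsilon r=K/\varepsilon=\sqrt{Kr}$, and put $s=3\sqrt{Kr}$. By \eqref{eq:chernoff}, $\sum_{i\in\mathcal I}h_i\le5\sqrt{Kr}$ except with probability $e^{-s}$.

Let $\bar w$ equal $\alpha$ on $\mathcal I$ and $w$ elsewhere. Given $\bar w$, each of $w-\bar w$ and $\tilde w-\bar w$ has independent centered coordinates supported on $\mathcal I$. The function $\sum_tc_t\|B_t(w-\bar w)\|$ is convex and $1$-Lipschitz in $w$. Its conditional mean is at most $(\sum_{i\in\mathcal I}h_i)^{1/2}$.

A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $\sqrt{2s}$ with probability at most $e^{-s}$ \cite[Theorem 6.10]{blm}. Thus, except with probability $3e^{-s}\le\frac12e^{-K/\varepsilon}$, this function is at most $(\sqrt5+\sqrt6)(Kr)^{1/4}\le5(Kr)^{1/4}$ at both $w$ and $\tilde w$. The triangle inequality finishes the proof.
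\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}

It suffices to verify the hypothesis of Lemma~\ref{lem:linear} with $\P(\cG_0)\ge1-1/n$. Lemma~\ref{lem:ms} with $t=u\sqrt{r/n}$ then gives the theorem.

\paragraph{Deep networks.} Let $\cG_0$ be the whole cube. Give $\theta=(U,\vartheta)$ the norm $\|\theta\|^2=\kappa\|U\|_F^2+n\|\vartheta\|^2$. The map $\cA\theta=(Ux_i,\vartheta)_{i\le n}$ has operator norm at most one, and so does its analogue for the test inputs. The update can be written as
\[
\theta_{t+1}=\theta_t-s_t\,\cA^*\big(w_i\nabla L_i((\cA\theta_t)_i)\big)_{i\le n}.
\]
Let $\bar\theta_t$ be the iterates for $\bar w$, and define $B_tv=G^{-1}\cA^*\big(v_i\nabla L_i((\cA\bar\theta_t)_i)\big)_{i\le n}$. Then $\|B_t\|\le1$ and $\|B_te_i\|^2\le h_i:=\max(\|x_i\|^2/\kappa,1/n)\le1$. Moreover, $\sum_ih_i\le r$. Subtracting the two updates gives
\[
\|\theta_{t+1}-\bar\theta_{t+1}\|\le(1+Gs_t)\|\theta_t-\bar\theta_t\|+Gs_t\|B_t(w-\bar w)\|.
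\]
After unrolling, the coefficients of the terms $\|B_t(w-\bar w)\|$ sum to $\prod_t(1+Gs_t)-1\le e^{G\sum_ts_t}$. At the final iterates, $\|f(w)-f(\bar w)\|_2\le G\|\theta-\bar\theta\|/\sqrt n$, as required.

\paragraph{Kernel machines.} Let $\Omega=\sum_i\phi_i\phi_i^\top+\sum_j\phi_j'\phi_j'^\top+\rho_0I$ and
\[
\cG_0=\Big\{w:\ \sum_iw_i\phi_i\phi_i^\top+\rho_0I\succeq\Omega/80\Big\}.
\]
We use the matrix Chernoff bound for sampling without replacement \cite[Theorem 2.2]{tropp}. Consider a uniform sample from a family of positive semidefinite $k\times k$ matrices of norm at most $b$. If the expected sum has least eigenvalue $a$, then the sum has least eigenvalue above $a/2$, except with probability $ke^{-a/(8b)}$.

On the span of the features, the $2n$ matrices $\Omega^{-1/2}(\phi\phi^\top+\frac{\rho_0}{2n}I)\Omega^{-1/2}$ sum to $I$. Each has norm at most $b=\rho_0^{-1}+(2n)^{-1}$. Except with probability $e^{-cn}$, the retained set has size at least $n/20$. Given its size, it is a uniform sample of the $2n$ examples, so $a\ge\frac1{40}$. The inequality defining $\cG_0$ is automatic on the orthogonal complement of the span. Hence $w\notin\cG_0$ with probability at most $e^{-cn}+2ne^{-1/(320b)}\le n^{-2}$, over $w$ and the split. By Markov's inequality, $\P(\cG_0)\ge1-1/n$ for all but a fraction $1/n$ of the splits.

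Let $w\in\cG_0$, $\theta=\theta(w)$, $\bar\theta=\theta(\bar w)$ and $v=\bar\theta-\theta$. Write $F_w$ for the objective. Optimality gives $\nabla F_w(\theta)\cdot v\ge0\ge\nabla F_{\bar w}(\bar\theta)\cdot v$. By strong convexity and the definition of $\cG_0$,
\[
\frac\mu{80}\|\Omega^{1/2}v\|^2\le\big(\nabla F_w(\bar\theta)-\nabla F_w(\theta)\big)\cdot v\le\big(\nabla F_w(\bar\theta)-\nabla F_{\bar w}(\bar\theta)\big)\cdot v\le G\|B(w-\bar w)\|\,\|\Omega^{1/2}v\|,
\]
where $Be_i=G^{-1}L_i'(\phi_i\cdot\bar\theta)\,\Omega^{-1/2}\phi_i$. We have $\|B\|\le1$ and $\|Be_i\|^2\le h_i:=\phi_i^\top\Omega^{-1}\phi_i\le1$, with $\sum_ih_i\le r$. Finally, $\|f(w)-f(\bar w)\|_2\le\|\Omega^{1/2}v\|/\sqrt n$. \qed

\subsection{Proof of Corollary~\ref{cor:net}}

In the averaged inner product, the gradient of the network with respect to its pre-activations is $(a_k\psi'(U_k\cdot x))_k$. We may therefore take $G=2$ at every width, and $\Lambda$ is constant. In this proof, constants may depend on $c_0$ and the step sizes.

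For $k\le d$, the singular values of a $k\times d$ matrix with independent $N(0,1/d)$ entries lie within $\sqrt{k/d}+s$ of $1$, except with probability $2e^{-ds^2/2}$ \cite[Theorem II.13]{ds}. With probability $1-o(1)$, the choice $\kappa=4$ is thus valid and $cn\le r\le n+1$. Also with probability $1-o(1)$, the matrix whose rows are the training inputs and the distinct initial vectors $U_k/\sqrt d$ has least singular value at least $\frac14$. Condition on training data and an initialization with this last property.

Let $D=\{i:w_i=1,\ w_i'=0\}$, which has size at least $n/20$ with probability $1-o(1)$. There is a vector $v$ with $\|v\|\le4\sqrt n$ that is orthogonal to every initial $U_k$ and satisfies $x_i\cdot v=y_i\mathbf 1\{i\in D\}$ for all $i$. Each gradient step adds to $a_kU_k$ a nonnegative combination of the retained vectors $y_ix_i$. The network is zero at initialization, so in the first step each coefficient is at least $s_0c_0/8$. After training, for every $k$,
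\[
a_kU_k(w)\cdot v\ge cn,\qquad U_k(w')\cdot v=0.
\]
The difference of the two networks therefore increases at rate at least $c\sqrt n$ along the unit vector $v/\|v\|$, at every input. The component of a test input in that direction is $N(0,1/d)$ and is independent of its other components. Averaging over the test inputs gives $\E\tie(t)\le Ct+o(1)$.

Choose $K=o(n)$ with $K/\log(2|\cH|)\to\infty$, and put $u=(K/n)^{1/8}$. By Markov's inequality and Theorem~\ref{thm:gd}, the learner is $(K,o(1))$-stable with probability $1-o(1)$. Apply Theorem~\ref{thm:main} with $\gamma$ and $\delta$ tending to zero slowly enough. \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}

Put $\varepsilon=\sqrt{K/n}$ and $k=\lceil4\sqrt{nK}\rceil$. By \eqref{eq:chernoff}, $w$ and $\tilde w$ differ in at most $k$ coordinates, except with probability $\frac12e^{-K/\varepsilon}$.

\paragraph{The list of nearby predictions.} Given $(A,Y_A)$, consider all labeled sets obtained by making at most $k$ deletions and insertions in total. An insertion may use any of the $2n$ examples outside $A$, with either label. Let $\cL(A)$ be the list of their Bayes predictions on all $2n$ examples, minus $p(A)$. For a label pattern of probability zero, use any fixed prediction in $[0,1]^{2n}$. The list depends only on $(A,Y_A)$ and contains $0$. Its size satisfies $\log|\cL(A)|\le J:=k\log(4n+1)$.

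For a nonempty set $Z$ of examples and $a\in[0,1]$, define
\[
D_Z^a(u):=\frac1{|Z|}\sum_{j\in Z}\big[u_j(Y_j-p_j(A))-au_j^2\big],\qquad W(A):=\max_{u\in\cL(A)}D_T^{1/4}(u)\ge0,
\]
where $T$ is the test set. Suppose that the training subsets $A$ and $B$ differ in at most $k$ examples. Then $u=p(B)-p(A)$ lies in $\cL(A)$, and $-u$ lies in $\cL(B)$. Since $\langle u,Y-p(A)\rangle-\langle u,Y-p(B)\rangle=\|u\|_2^2$, we get
\begin{equation}\label{eq:WW}
\|p(A)-p(B)\|_2^2\le2W(A)+2W(B).
\end{equation}

\paragraph{A deviation bound.} Condition on $(A,Y)$, and let $O$ be the complement of $A$ among the $2n$ examples. Let $Z$ be a uniform subset of $O$ of a given size. The summands of $D_Z^a(u)$ are at most $2|u_j|\le2$ in absolute value. Exponential moments under sampling without replacement are at most those under sampling with replacement \cite[Theorem 4]{hoeffding63}. Using $e^s\le1+s+s^2$ for $|s|\le1$, we obtain, for $0<\lambda\le\frac12$,
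\[
\E\exp\Big(\lambda|Z|\Big[\pm\big(D_Z^a(u)-D_O^a(u)\big)-\frac{4\lambda}{|O|}\sum_{j\in O}u_j^2\Big]\Big)\le1.
\]
The expected maximum of the bracket over $\cL(A)$ is therefore at most $J/(\lambda|Z|)$.

Now let $a>a'$, and let $Z$ and $Z'$ each be uniform in $O$, of sizes at least $z$. They need not be independent. Take $\lambda=(a-a')/8$, and add the bound with the plus sign for $(Z,a)$ to the bound with the minus sign for $(Z',a')$. The terms involving $O$ cancel, leaving
\begin{equation}\label{eq:dev}
\E\max_{u\in\cL(A)}\big[D_Z^a(u)-D_{Z'}^{a'}(u)\big]\le\frac{16J}{(a-a')z}.
\end{equation}

\paragraph{Bounding $\E W$.} Form $V$ by taking each training example outside $A$ independently with probability $\nu/(1-\alpha)$. Then $A\cup V$ has rate $\alpha+\nu$. Also $|V|\ge\nu n/2$, except with probability $e^{-\nu n/8}\le8/(\nu n)$. Given $(A,Y,|V|)$, both $T$ and $V$ are uniform in $O$, because the split is random.

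Let $\hat u$ maximize $D_V^{1/8}$ over $\cL(A)$, with $\hat u=0$ if $V$ is empty. Apply \eqref{eq:dev} to $D_T^{1/4}-D_V^{1/8}$ and to $D_V^{1/8}-D_T^{1/16}$. Use boundedness on the event $|V|<\nu n/2$. This gives
\[
\E W(A)\le\E D_T^{1/16}(\hat u)+\frac{CJ}{\nu n}.
\]
The vector $\hat u$ is determined by $(A,V,Y_{A\cup V})$, and the sets $A,V,T$ are independent of $Y$. Inside the expectation we may thus replace $Y_j$ by $p_j(A\cup V)$. Since $uv-u^2/16\le4v^2$ for real $u$ and $v$,
\[
\E D_T^{1/16}(\hat u)\le4\,\E\|p(A\cup V)-p(A)\|_2^2=4\big(e(\alpha)-e(\alpha+\nu)\big).
\]
The equality is the Pythagorean identity for nested conditional expectations.

\paragraph{Conclusion.} Put $W'(A)=6W(A)+3\|f(A)-p(A)\|_2^2$. We have shown that $\E W'\le Cb$. By \eqref{eq:WW}, $\|f(A)-f(B)\|_2^2\le W'(A)+W'(B)$ whenever $A$ and $B$ differ in at most $k$ examples.

With probability at least $1-\zeta$ over the labels and the split, the conditional mean of $W'$ is at most $Cb/\zeta$. In that case, $\cG_0=\{W'\le Cb/\zeta^2\}$ has probability at least $1-\zeta$, and \eqref{eq:ms} holds with $\beta=2Cb/\zeta^2$. Lemma~\ref{lem:ms} gives the stated stability.

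Finally, $e$ is non-increasing with values in $[0,\frac14]$. For $\nu\le0.1$, it follows that
\[
\int_{0.1}^{0.9}\big(e(\alpha)-e(\alpha+\nu)\big)\,d\alpha\le\nu/4.
\]
The integrand therefore exceeds $\sqrt\nu$ on a set of measure at most $\sqrt\nu$. For the stated $\nu$, the last term of $b$ equals $\nu\le\sqrt\nu$. \qed

\end{document}
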